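# A Linear Number of Fixed Local Bases Determines Every Pure State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many local bases, fixed before the experiment, are needed for their exact outcome probabilities to determine every pure state of $N$ qudits, with no exceptional set. We prove that the answer is linear in $N$, whatever the local dimensions. For qubits we give $4N+1$ bases, depending on one tilt parameter, that distinguish all pure states once the tilt is small enough. For general qudits, with arbitrary single-site bases allowed, a randomized choice of at most $40N$ bases ($9N$ for qubits) almost surely determines every pure state among all mixed states. States of GHZ type show that $N$ bases never suffice. These results count measurement settings. With so few settings, the worst-case number of replicas for qubits is exponential.

## I. Introduction

Tomography of a many-body state is simplest when each site is measured separately, in a basis chosen beforehand. Such local bases need neither entangling gates nor feed-forward. Since every setting must be programmed and calibrated, one would like to know how few are enough.

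Without locality, four bases distinguish all pure states in any dimension [1–3], and five determine every pure state among all mixed states [4]. For local bases, short lists are known that work for almost all states. Wang *et al.* [5], alongside their scheme with random local bases, prove this for $2N+1$ fixed bases on $N$ qubits. Related lists appear in Refs. [6–8]. The exceptional states have measure zero, but for the list of Ref. [5] they include the GHZ and W states.

Appendix B of Ref. [5] suggests treating the exceptions by adding collectively rotated copies of the list. We show in Sec. III that this cannot remove them all. The published guarantees we know of for all pure states use exponentially many local bases [9], treat two or three qubits [10], or use entangling circuits [11].

This leaves a natural question: can $\mathcal O(N)$ fixed local bases have no exceptional states at all?

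We show that they can. For qubits, it is enough to take the bases of Ref. [5], roughly double their number, and tilt the axes slightly. For qudits, a constant number of random settings per site is enough, and the constant does not depend on the local dimensions. The proof places the bases on an algebraic curve and studies the Wronskian of two candidate states along it.

We state the results in Sec. II and examine their limits in Sec. III. The proofs of validity are in the appendices.

## II. Procedure

The system has $N$ sites of dimensions $q_1,\dots,q_N\ge2$. A *local basis* is a tensor product of orthonormal bases of the sites. The data are the exact joint outcome probabilities in each chosen basis. We call two vectors *parallel* if they are linearly dependent, so the zero vector is parallel to every vector.

### A. Measurement

For qubits, a local basis is specified by one axis per site. We leave the axes unnormalized and put

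$$\mathbf n_0=\mathbf y,\qquad \mathbf n_1=\mathbf n_2=\mathbf z,\qquad \mathbf n_3=\mathbf x+\mathbf z .$$

For $1\le j\le N$ and $\tau\in\{0,1,2,3\}$, let $\mathcal B_{j,\tau}$ measure qubit $j$ along $\mathbf n_\tau$ and each other qubit $k$ along

$$(j-k+\epsilon\tau)\,\mathbf x+\epsilon\,\mathbf y .$$

Let $\mathcal B_\infty$ measure every qubit along $\mathbf x$.

**Theorem 1.** *For every $N$ there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, these $4N+1$ bases distinguish any two different pure states of $N$ qubits.*

At $\epsilon=0$, after renaming the axes, the list carries exactly the information of the $2N+1$ bases of Ref. [5]. The tilt is therefore essential. Our proof gives no value for $\epsilon_0$.

The second design has no small parameter. A *frame marked at $j$* is a choice of orthonormal basis on every site except $j$. An outcome $x$ of a frame $F$ leaves site $j$ with the *conditional vector*

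$$u_{F,x}=(\langle x|\otimes I_j)\,u\in\mathbb C^{q_j}.$$

For each $j$, draw three frames marked at $j$ if $q_j=2$, and eight otherwise. All single-site bases in these frames are independent and Haar distributed.

**Theorem 2.** *With probability one, the frames have the following property. Any two vectors $u,v$ whose conditional vectors are parallel, for every drawn frame and every outcome, are themselves parallel.*

To turn a frame into measurement settings, we complete it on the marked site. On a qubit we use the three Pauli bases. On a larger site we use the result of Ref. [4]: in every finite dimension there are five orthonormal bases such that a density matrix with the same five distributions as a pure state equals that state. This gives at most $40N$ local bases, and $9N$ for qubits.

### B. Reconstruction

**Corollary.** *With probability one, these bases determine every pure state among all density matrices.*

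Let $\psi$ be the target. For each $F$ and $x$, the data determine the operator $\psi_{F,x}\psi_{F,x}^\dagger$ among all positive operators on the marked site. Let $\Pi_{F,x}$ project onto its kernel, and form

$$H=\sum_{F,x}|x\rangle\langle x|\otimes\Pi_{F,x}\ \ge 0 .$$

Then $H\psi=0$. If $Hv=0$, each $v_{F,x}$ is a multiple of $\psi_{F,x}$, so Theorem 2 gives $\ker H=\mathbb C\psi$. A density matrix $\rho$ with the same data has the same conditional operators. Hence $\operatorname{Tr}\rho H=0$ and $\rho=\psi\psi^\dagger$, which proves the corollary.

Reconstruction thus consists of single-site tomography followed by one linear system. Conditional states of a marked qubit also underlie the bases of Ref. [5] and the certification protocol of Ref. [12], whose guarantee covers almost all states.

### C. The Sweep

Both theorems come from one family of bases. For real $\tau$, the $q$ row vectors

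$$q^{-1/2}(1,y,\dots,y^{q-1}),\qquad y^q=\frac{\tau-\mathrm i}{\tau+\mathrm i},\tag{1}$$

are the bras of an orthonormal basis $\mathcal F_q(\tau)$. For $q=2$ it is the eigenbasis of $h(\tau)=\tau\sigma^x+\sigma^y$. We define the *sweep*

$$\mathcal F(t)=\bigotimes_{k=1}^N\mathcal F_{q_k}\!\left(\frac{t-k}{\epsilon}\right).$$

For small $\epsilon$, site $k$ turns appreciably only while $t$ passes $k$. The basis $\mathcal B_{j,\tau}$ agrees with $\mathcal F(j+\epsilon\tau)$ away from site $j$.

Suppose two independent vectors $u,v$ contradict the conclusion, and let $u_x(t),v_x(t)$ be their amplitudes along the sweep. Each site has its own branch points, and this prevents the Wronskian $u_x\dot v_x-v_x\dot u_x$ from vanishing identically. To leading order in $\epsilon$, the largest Wronskian is a rational function that vanishes at infinity and has poles only at $t=1,\dots,N$. We show that a bounded number of settings near $t=j$ removes the pole at $j$. A nonzero rational function cannot lose all its poles and still vanish at infinity.

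The way we adapt $u,v$ to each region of $t$ follows the theory of limit linear series [13]. The passage from one good design to almost all designs is an elimination argument familiar from phase retrieval [14].

## III. Tests on Hard States

### A. Efficiency

An elementary GHZ argument shows that linear growth is necessary. Suppose $N$ local bases are given. On site $j$, choose two different vectors $u_j,v_j$ from the basis that the $j$th setting uses there. Put $u=\bigotimes u_j$ and $v=\bigotimes v_j$. These have disjoint supports in every setting, so the data of $u+e^{\mathrm i\theta}v$ do not depend on $\theta$. At least $N+1$ bases are therefore needed.

For qubits, consider one further basis. Since $u_j\perp v_j$, the product $\overline{u_x}v_x$ changes sign whenever one outcome is flipped, so it equals $\pm c$ for a constant $c$. If $\operatorname{Re}(e^{\mathrm i\theta}c)=0$, this basis does not distinguish $u\pm e^{\mathrm i\theta}v$ either. The least number $m(N)$ of local bases that distinguish all pure states of $N$ qubits thus satisfies

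$$N+2\le m(N)\le 4N+1 .$$

Collective rotations cannot replace our tilt. Take real orthonormal states $u,v$ of four qubits with total spin zero. The orthogonal states $(u\pm\mathrm iv)/\sqrt2$ are rotation invariant and have the same distribution along every common axis. The outcomes of three qubits along that axis leave the fourth in a definite eigenstate, so changing the fourth axis does not help. Every rotated copy of the $2N+1$ bases fails on this pair. Appending qubits in a fixed state extends the example to all $N\ge4$.

### B. Robustness

Uniqueness does not imply that few replicas suffice. Choose independent Haar-random orthonormal pairs $u_j,v_j$ on $N$ qubits. In a fixed local basis, the distributions of $(u\pm v)/\sqrt2$ have total variation distance at most

$$\sum_x|u_x||v_x|=\prod_j\sin\theta_j ,$$

where $\theta_j$ is the angle between the measurement axis and the Bloch vector of $u_j$. The right side has mean $(\pi/4)^N$.

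Consequently, for any $m$ local bases, some orthogonal pair has distance at most $m(\pi/4)^N$ in all of them. Exponentially poor worst-case conditioning is unavoidable for every design of polynomial size. A related obstruction to nonadaptive certification is proved in Ref. [15].

## IV. Conclusion and Outlook

The number of fixed local bases needed to determine every pure state from exact probabilities is $\Theta(N)$, uniformly in the local dimensions. For qubits, removing the exceptional set of Ref. [5] costs less than a factor of two.

The constant in $m(N)$ remains open. Our qudit design uses general single-site bases, so it does not settle the question when only spin directions can be measured and $S\ge1$. Our random bases also come in groups that share a frame. We have not shown that $\mathcal O(N)$ fully independent random local bases suffice.

## References

1. D. Mondragon and V. Voroninski, arXiv:1306.1214.
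2. P. Jaming, Appl. Comput. Harmon. Anal. **37**, 413 (2014).
3. C. Carmeli, T. Heinosaari, J. Schultz, and A. Toigo, arXiv:1504.01590.
4. C. Carmeli, T. Heinosaari, M. Kech, J. Schultz, and A. Toigo, EPL **115**, 30001 (2016).
5. J. Wang, Z.-Y. Han, S.-B. Wang, Z. Li, L.-Z. Mu, H. Fan, and L. Wang, arXiv:1712.03213.
6. L. Pereira, L. Zambrano, and A. Delgado, npj Quantum Inf. **8**, 57 (2022).
7. F. Verdeil and Y. Deville, arXiv:2208.04013.
8. V. González Avella *et al.*, arXiv:2510.16117.
9. S. Grewal, M. Gupta, W. He, A. Sen, and M. Singhal, arXiv:2601.04444.
10. X. Ma *et al.*, arXiv:1601.05379.
11. G. Cho and D. Kim, arXiv:2611.06073.
12. H.-Y. Huang, J. Preskill, and M. Soleimanifar, arXiv:2404.07281.
13. D. Eisenbud and J. Harris, Invent. Math. **85**, 337 (1986).
14. A. Conca, D. Edidin, M. Hering, and C. Vinzant, Appl. Comput. Harmon. Anal. **38**, 346 (2015).
15. M. Gupta, W. He, and R. O'Donnell, arXiv:2506.11355.
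16. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998), Proposition 8.1.13.

## Appendix A: Proof of the Validity of the Bases

### 1. One site

Fix $q\ge2$. Equation (1) gives

$$\tau=\mathrm i\,\frac{1+y^q}{1-y^q},$$

and $1,y,\dots,y^{q-1}$ form a basis of $\mathbb C(y)$ over $\mathbb C(\tau)$. To a polynomial vector $\mathbf P\in\mathbb C[\tau]^q$ we associate the function $P=\sum_{m=0}^{q-1}P_m(\tau)y^m$. For two such vectors, put

$$\mathcal W=P\frac{dQ}{d\tau}-Q\frac{dP}{d\tau}.$$

As $\tau\to\infty$, the $q$ branches of $y$ tend to the $q$th roots of unity. Call $(\mathbf P,\mathbf Q)$ *decaying* if the two vectors are linearly independent over $\mathbb C$ and $\mathcal W\to0$ on every branch. This property depends only on their span.

**Lemma 1.** *A decaying pair is not parallel for all $\tau$.*

*Proof.* Otherwise $\mathbf P=f\mathbf R$ and $\mathbf Q=g\mathbf R$, with a nonzero polynomial vector $\mathbf R$ and independent polynomials $f,g$. Then $\mathcal W=R^2(fg'-gf')$, and the second factor is a nonzero polynomial. Applying the invertible Fourier matrix to the leading coefficient of $\mathbf R$ shows that $R\not\to0$ on some branch. ∎

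The next two lemmas are proved in Appendices B and C. Neither restricts the degrees of $\mathbf P$ and $\mathbf Q$.

**Lemma 2.** *Let $q=2$.*

*(a) No decaying pair is parallel at all three points $\tau=1,2,3$.*

*(b) No decaying pair satisfies both*

$$\operatorname{Im}\mathbf P^\dagger\mathbf Q=\operatorname{Im}\mathbf P^\dagger h(\tau)\mathbf Q=0\quad\text{for all real }\tau,\tag{A1}$$

$$\operatorname{Im}\mathbf P^\dagger(\mathbf n_\tau\cdot\boldsymbol\sigma)\mathbf Q=0\quad\text{at }\tau=1,2,3.\tag{A2}$$

**Lemma 3.** *For every $q$ there are eight distinct real numbers such that no decaying pair is parallel at all eight.*

The *nodes* of site $j$ are $1,2,3$ if $q_j=2$, and the numbers of Lemma 3 otherwise.

### 2. Back to $N$ sites

Consider two systems of equations for vectors $u,v$.

- **(I)** All sites are qubits, and $\operatorname{Im}u^\dagger\Pi v=0$ for every projector $\Pi$ of the bases in Theorem 1.
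- **(II)** For every site $j$ and each of its nodes $\tau$, all conditional vectors of $u$ and $v$ are parallel in the frame obtained from $\mathcal F(j+\epsilon\tau)$ by omitting site $j$.

**Proposition.** *For all sufficiently small $\epsilon>0$, neither system has a linearly independent solution.*

We first note that (I) extends to the whole sweep. For a set $S$ of sites,

$$\operatorname{Im}\,u^\dagger\prod_{k\in S}\big[(t-k)\sigma_k^x+\epsilon\sigma_k^y\big]\,v$$

is a polynomial in real $t$ of degree at most $N$. Its $t^N$ coefficient vanishes because of $\mathcal B_\infty$. It vanishes at $t=1,\dots,N$ because $\mathcal B_{j,0}=\mathcal F(j)$. It is therefore zero, and (I) holds for the projectors of every $\mathcal F(t)$.

Suppose the proposition fails for one of the systems. The triples $(\epsilon,u,v)$ with $0<\epsilon<1$ and $u,v$ independent unit solutions form a bounded semialgebraic set. Its closure contains a point with $\epsilon=0$. The curve selection lemma [16] states that each point in the closure of a semialgebraic set is the starting point of a real-analytic arc that otherwise lies in the set. After reparametrizing such an arc, we have

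$$\epsilon=\delta^n,\qquad u=u(\delta),\qquad v=v(\delta),$$

where $n\ge1$, the vectors are convergent power series, and they are independent solutions for all small $\delta>0$.

Put $G_q(z)=[(1-\mathrm iz)/(1+\mathrm iz)]^{1/q}=1+O(z)$. For an outcome $x=(x_1,\dots,x_N)$ with $0\le x_k<q_k$, define

$$y_k=e^{2\pi\mathrm ix_k/q_k}\,G_{q_k}\!\left(\frac{\epsilon}{t-k}\right),\qquad u_x(t)=\sum_{m_1,\dots,m_N}u_{m_1\cdots m_N}\prod_k y_k^{m_k}.$$

Define $v_x$ in the same way, and set

$$W_x=u_x\,\partial_tv_x-v_x\,\partial_tu_x .$$

We regard these as formal power series in $\delta$. Each coefficient of $W_x$ is a rational function of $t$ that has poles only at $1,\dots,N$ and vanishes at infinity.

**Step 1: no $W_x$ is zero.** In the field $\mathbb C(t)((\delta))$, the constants of $\partial_t$ form the field $\mathbb K=\mathbb C((\delta))$. Thus $W_x=0$ would make $u_x,v_x$ dependent over $\mathbb K$. Now

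$$y_k^{q_k}=\frac{t-k-\mathrm i\epsilon}{t-k+\mathrm i\epsilon}.$$

The place $t=k+\mathrm i\epsilon$ of $\mathbb K(t)$ is unramified in the extension generated by the other $y$'s. By Eisenstein's criterion, $y_k$ has degree $q_k$ over that extension. Hence the monomials $\prod_k y_k^{m_k}$, with $0\le m_k<q_k$, are independent over $\mathbb K(t)$. A relation between $u_x$ and $v_x$ would therefore be a relation between $u$ and $v$, which is impossible.

Let $\mu$ be the lowest power of $\delta$ that occurs in any $W_x$.

**Step 2: the leading terms near site $j$.** Fix $j$ and the outcomes on all other sites. Expand each coefficient of our series in powers of $s=t-j$. The variable $1/s$ enters $u_x,v_x$ only through $\epsilon/s$, so their terms $\delta^\nu s^p$ satisfy $\nu\ge0$ and $\nu+np\ge0$. We may therefore substitute $s=\epsilon\tau$, which acts by

$$\delta^\nu s^p\longmapsto\delta^{\nu+np}\tau^p.\tag{A3}$$

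This substitution preserves products, sends different monomials to different monomials, and turns $\partial_t$ into $\delta^{-n}\partial_\tau$.

Under (A3), $y_j$ becomes a branch at $\tau=\infty$ of the function $y$ in Eq. (1), with no dependence on $\delta$. Every other $y_k$ becomes a power series in $\delta$ with coefficients polynomial in $\tau$. Contracting $u$ and $v$ over the sites $k\ne j$ thus gives

$$\mathbf U=\delta^a\big(\mathbf P(\tau)+O(\delta)\big),\qquad \mathbf V=\delta^b\big(\mathbf Q(\tau)+O(\delta)\big),$$

where $\mathbf P,\mathbf Q\in\mathbb C[\tau]^{q_j}$ can be taken nonzero by Step 1.

For fixed real $\tau$ and small $\delta>0$, these series converge. Up to normalization, their sums are the conditional vectors in the frame $\mathcal F(j+\epsilon\tau)$. We take the coefficient of $\delta^{a+b}$ in the equations they satisfy. In case (I), this gives (A1) and (A2). In case (II), it shows that $\mathbf P,\mathbf Q$ are parallel at every node.

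We can also arrange that $\mathbf P,\mathbf Q$ are independent over $\mathbb C$. Exchanging $u$ and $v$ only changes the sign of the $W_x$, so assume $a\le b$. If $\mathbf Q=\kappa\mathbf P$, replace $v$ by $v-\kappa\delta^{b-a}u$. In case (I), the constant $\kappa$ is real by (A1). The replacement therefore preserves the equations in both cases. It leaves every $W_x$ unchanged and increases $b$. The process stops, because the image of $W_x$ under (A3) is nonzero and has order at least $a+b-n$ in $\delta$.

By Lemma 2 or Lemma 3, the resulting pair $(\mathbf P,\mathbf Q)$ is not decaying.

**Step 3: the pole at $j$ is absent.** For each of the $q_j$ outcomes on site $j$, the substitution (A3) gives

$$W_x\longmapsto\delta^{a+b-n}\big(\mathcal W+O(\delta)\big),\tag{A4}$$

with $\mathcal W$ expanded on the corresponding branch. On some branch, $\mathcal W$ contains a power $\tau^p$ with $p\ge0$. It comes from a term $\delta^\nu s^p$ with $\nu=a+b-n-np$. Hence

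$$\mu\le a+b-n .$$

By (A4), every term $\delta^\nu s^p$ of each of these $q_j$ Wronskians satisfies $\nu+np\ge a+b-n\ge\mu$. If $p<0$, then $\nu>\mu$. The coefficient of $\delta^\mu$ therefore has no pole at $t=j$.

The site $j$ and the other outcomes were arbitrary. So, for every $x$, the coefficient of $\delta^\mu$ in $W_x$ has no poles and vanishes at infinity. All these coefficients are zero, contrary to the definition of $\mu$. This proves the proposition. ∎

### 3. The two theorems

Suppose $\psi,\phi$ have the same data in Theorem 1. Put $u=\psi+\phi$ and $v=\mathrm i(\psi-\phi)$. For every measured projector,

$$\operatorname{Im}u^\dagger\Pi v=\psi^\dagger\Pi\psi-\phi^\dagger\Pi\phi=0 .$$

Thus $u,v$ solve (I) and are parallel. So are $\psi,\phi$, which proves Theorem 1.

For Theorem 2, describe the frames by the matrices whose rows are their single-site bras, and temporarily allow arbitrary complex matrices. Parallelism of all conditional vectors is a polynomial condition on these matrices and on the plane spanned by $u,v$. The Grassmannian of planes is projective. Hence the lists of matrices that admit such a plane form a Zariski-closed set.

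Case (II) of the proposition supplies a list of unitary matrices outside this set. Some polynomial therefore vanishes on the set but not at that list. Its restriction to the connected product of unitary groups is a nonzero real-analytic function, whose zeros have Haar measure zero. This proves Theorem 2. ∎

## Appendix B: Proof of Lemma 2

Parametrize the curve (1), with $q=2$, by

$$\tau=\tfrac12(w-w^{-1}),\qquad y=\frac{w-\mathrm i}{w+\mathrm i}.$$

The two branches are exchanged by $w\mapsto-1/w$. Put $\ell_w=(w+\mathrm i,\ w-\mathrm i)$. Then $\hat P=\ell_w\mathbf P=(w+\mathrm i)P$ is a Laurent polynomial in $w$ that determines $\mathbf P$. With $\Omega=\hat P\hat Q'-\hat Q\hat P'$, we have

$$\mathcal W=\frac{2w^2\,\Omega}{(w+\mathrm i)^2(w^2+1)} .$$

Decay at $w=0$ and $w=\infty$ means that $\Omega$ is a combination of $w^{-1},1,w$.

The *width* of a nonzero Laurent polynomial is its highest exponent minus its lowest. Every plane of Laurent polynomials has a basis whose lowest exponents differ and whose highest exponents differ. To find it, take the line of greatest order at $0$ and the line of least degree, completing arbitrarily if they coincide. For such a basis the extreme terms of the Wronskian do not cancel, so its width is the sum of the two widths. For a decaying pair, this sum is at most two.

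**Part (a).** Define

$$F_d=\frac{w^d-(-1/w)^d}{w+1/w}.$$

These are polynomials in $\tau$, with $F_0=0$, $F_1=1$, $F_{d+1}=2\tau F_d+F_{d-1}$ and $F_{-d}=\pm F_d$. In particular, $F_d$ has no positive zero when $d\neq0$. A direct calculation gives

$$\hat P(w)\hat Q(-1/w)-\hat Q(w)\hat P(-1/w)=-2\mathrm i\,(w+1/w)\det(\mathbf P,\mathbf Q).$$

For monomials $w^a,w^b$, the left side is $(-1)^b(w+1/w)F_{a-b}$. The width bound therefore makes $\det(\mathbf P,\mathbf Q)$ a combination of three consecutive polynomials $F_{d-1},F_d,F_{d+1}$. Using $F_{-d}=\pm F_d$ and $F_0=0$, we may take $d\ge2$. Thus

$$\det(\mathbf P,\mathbf Q)=(c_0+c_1\tau)F_d+c_2F_{d-1}.$$

For $\tau>0$, the ratio $\varrho_d=F_{d-1}/F_d$ obeys $\varrho_1=0$ and $\varrho_d=1/(2\tau+\varrho_{d-1})$. For $d\ge2$ this gives

$$\frac{2\tau}{4\tau^2+1}\le\varrho_d\le\frac1{2\tau},\qquad \varrho_d(1)+\varrho_d(3)\ge\frac25+\frac6{37}>\frac12\ge2\varrho_d(2).$$

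So $\varrho_d$ does not agree with an affine function at $1,2,3$. If the determinant vanishes at these points, then $c_2=0$, and hence $c_0=c_1=0$. This contradicts Lemma 1.

**Part (b).** For real $w\neq0$, the matrix $\ell_w^\dagger\ell_w$ is a real combination of $I$ and $h(\tau)$. By (A1), the rational function $\hat Q/\hat P$ is real on the real axis. Writing it in lowest terms gives

$$\hat P=\alpha f,\qquad \hat Q=\alpha g,\qquad \Omega=\alpha^2(fg'-gf'),$$

where $f,g$ have real coefficients and $\alpha$ is a Laurent polynomial. The width of $\alpha$ is at most one. After moving a power of $w$ into $f$ and $g$, we may assume that $\alpha$ is a polynomial of degree at most one with $\alpha(0)\ne0$. Then $\alpha=\ell_w\xi$ for a constant nonzero vector $\xi\in\mathbb C^2$.

The matrix $T=\tau I+h$ satisfies $\ell_wT=w\ell_w$ and $T^{-1}=h-\tau I$. Since $h^2=(\tau^2+1)I$, it follows that

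$$\mathbf P=f(T)\xi=(\kappa_1+\kappa_2h)\xi,\qquad \mathbf Q=g(T)\xi=(\kappa_3+\kappa_4h)\xi,$$

with real polynomials $\kappa_i(\tau)$. Put $\kappa=\kappa_1\kappa_4-\kappa_2\kappa_3$ and $\mathbf r=\xi^\dagger\boldsymbol\sigma\xi\ne0$. Then

$$\det(\mathbf P,\mathbf Q)=\kappa\det(\xi,h\xi),\qquad \operatorname{Im}\mathbf P^\dagger(\mathbf n\cdot\boldsymbol\sigma)\mathbf Q=\kappa\;\mathbf r\cdot\big[\mathbf n\times(\tau,1,0)\big].$$

At $\tau=1,2,3$, the vectors $\mathbf n_\tau\times(\tau,1,0)$ are

$$(-1,1,0),\qquad(-1,2,0),\qquad(-1,3,1).\tag{B1}$$

If $\alpha$ is constant, then $\xi\propto(1,-1)$ and $\mathbf r$ lies along $\mathbf x$. Equation (A2) forces $\kappa$ to vanish at $1,2,3$, contrary to part (a).

If $\alpha$ has degree one, then $fg'-gf'$ has width zero. The complex span of $f,g$ therefore has a basis of monomials $w^a,w^b$ with $a\neq b$. Since

$$f(w)g(-1/w)-g(w)f(-1/w)=-(w+1/w)\,\kappa,$$

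the polynomial $\kappa$ is a nonzero multiple of $F_{a-b}$ and has no positive zero. Equation (A2) now makes $\mathbf r$ orthogonal to the three independent vectors (B1), which is impossible. ∎

## Appendix C: Proof of Lemma 3

We first let the eight points coalesce at $\tau=\pm\mathrm i$, and then separate them.

### 1. Coalescing points

We claim that no decaying pair has all its minors $P_mQ_{m'}-Q_mP_{m'}$ divisible by $(\tau^2+1)^4$. Suppose there is such a pair. With primes now denoting derivatives in $y$,

$$\mathcal W=(PQ'-QP')\,\frac{(1-y^q)^2}{2\mathrm iq\,y^{q-1}} .$$

The only finite poles of $P,Q$ are at the $q$th roots of unity. Decay therefore implies that

$$A=(1-y^q)(PQ'-QP')$$

is a nonzero polynomial.

The span of $P,Q$ has a basis with orders $0\le a<b$ at $y=0$. It also has a basis that grows like $y^{q-1-a'}$ and $y^{q-1-b'}$ at infinity, with $0\le a'<b'$. Put $L=a+b$ and $L'=a'+b'$. Then $A$ has order $L-1$ at zero and degree $3q-3-L'$. Its number of nonzero roots, counted with multiplicity, is

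$$z=3q-2-L-L'\ge0.\tag{C1}$$

Let $\zeta=e^{2\pi\mathrm i/q}$. Since $\tau(\zeta y)=\tau(y)$,

$$P(y)Q(\zeta y)-Q(y)P(\zeta y)=\sum_{m\ne m'}(P_mQ_{m'}-Q_mP_{m'})\,\zeta^{m'}y^{m+m'} .$$

We have $\tau^2+1=-4y^q/(1-y^q)^2$. The sum is therefore $O(y^{4q+1})$ at zero and $O(y^{-2q-3})$ at infinity. Set $\lambda=Q/P$, using at each point the basis chosen for it. Dividing by $Q(y)P(\zeta y)$ gives

$$\frac{\lambda(\zeta y)}{\lambda(y)}=\begin{cases}1+O\big(y^{4q+1-L}\big),&y\to0,\\[2pt] 1+O\big(y^{-(4q+1-L')}\big),&y\to\infty.\end{cases}\tag{C2}$$

Both error terms tend to zero by (C1). Hence $\zeta^{b-a}=\zeta^{b'-a'}=1$, so $L,L'\ge q$. It follows that

$$z\le q-2,\qquad L\le2q-2.\tag{C3}$$

With $\theta=y\,d/dy$, consider the Schwarzian derivative of $\lambda$ with respect to $\log y$,

$$\mathcal S=\frac{\theta^3\lambda}{\theta\lambda}-\frac32\left(\frac{\theta^2\lambda}{\theta\lambda}\right)^2 .$$

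Two nonconstant functions have the same Schwarzian exactly when one is a Möbius transform of the other. In particular, $\mathcal S$ does not depend on the basis of the span. Its poles in $\mathbb C\setminus\{0\}$ are at most double and occur only at critical points of $\lambda$. Each such point is a $q$th root of unity or a root of $A$.

The rational function $D(y)=\mathcal S(\zeta y)-\mathcal S(y)$ thus has at most $2q+4z$ poles in $\mathbb C\setminus\{0\}$, counted with multiplicity.

Near $0$ and $\infty$, the chosen $\lambda$ has a nonzero leading exponent. The relative errors in (C2) therefore also hold for $\theta\lambda$, $\theta^2\lambda$ and $\theta^3\lambda$. So $D$ vanishes at these two points, with total multiplicity at least

$$8q+2-L-L'=5q+4+z .$$

By (C3), this exceeds $2q+4z$. Hence $D=0$, and $\lambda(\zeta y)=M(\lambda(y))$ for a Möbius map $M$.

Use the basis chosen at zero, where $\lambda$ has order $b-a\le2q-2$. Equations (C2) and (C3) give

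$$M(\lambda)/\lambda=1+O(y^{2q+3})=1+o(\lambda).$$

A Möbius map that agrees with the identity to second order is the identity. Thus $\lambda(\zeta y)=\lambda(y)$, so $\lambda\in\mathbb C(y^q)=\mathbb C(\tau)$. The independence of $1,\dots,y^{q-1}$ over $\mathbb C(\tau)$ gives $\mathbf Q=\lambda\mathbf P$. This contradicts Lemma 1 and proves the claim.

### 2. Back to distinct real points

Fix a degree bound $d$, and consider planes of polynomial vectors of degree at most $d$. Decay is a Zariski-closed condition on the plane. Divisibility of all minors by $\prod_{l=1}^8(\tau-\tau_l)$ is a Zariski-closed condition on the plane together with $(\tau_1,\dots,\tau_8)$.

The Grassmannian is projective, so the tuples for which some plane satisfies both conditions form an algebraic subset $E_d\subset\mathbb C^8$. By the claim, $E_d$ omits the tuple with four entries $\mathrm i$ and four entries $-\mathrm i$. It is therefore a proper subset, and its real points have Lebesgue measure zero in $\mathbb R^8$. The same holds for the countable union of all $E_d$. Any eight distinct real numbers outside this union have the required property. ∎
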